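# Oracle efficiency of jump-preserving estimation with missing covariates: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression curve with jumps can be estimated by choosing, at each point, among left, right and centred local linear fits. When the covariate is missing at random, the fits are weighted by inverse selection probabilities. Rabhi, Allal and Kadiri state that estimating these probabilities changes the fitted curve by $O_{\mathbb P}(n^{-1/2})$, uniformly on the design interval. We show that this is false as printed: in an example satisfying all their assumptions, the uniform distance is at least $1-o_{\mathbb P}(1)$. We give a short proof of a corrected theorem under their assumptions. These include four error moments and selection probabilities that are bounded below and estimated at the root-$n$ rate; the bandwidth need only satisfy $h\to0$ and $nh^2\to\infty$. Each fit changes uniformly by $O_{\mathbb P}(n^{-1/2})$, and so does the curve wherever the two weightings make the same choice. For a deterministic threshold, the probability of different choices at a point tends to zero uniformly in the point. For a threshold of larger order than $h^4+(nh^2)^{-1/2}$, the stated bound holds uniformly outside the bandwidth neighbourhoods of the jumps.

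**Mathematics Subject Classification.** 62G08, 62G20, 62D10.

*Keywords and phrases:* Local linear smoothing, jump-preserving estimation, inverse probability weighting, oracle efficiency, missing data.

## 1. Introduction

Consider the regression model

$$Y=g(X)+\varepsilon, \tag{1.1}$$

where $X$ has a density $f$ on $[0,1]$ and the error $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2$. Local linear smoothing is a standard way to estimate a smooth $g$ (Fan and Gijbels [1]). It blurs discontinuities, which in applications such as image analysis are the features of interest (Qiu [2]).

One remedy is to locate the jumps first and smooth between them, as in Müller [3] and Wu and Chu [4]. Another, going back to McDonald and Owen [5] and Hall and Titterington [6], is to compare fits computed on different sides of each point. Qiu [7] used the one-sided local linear fit with the smaller residual sum of squares. Gijbels *et al.* [8] added the centred fit, which is kept unless a one-sided fit improves on it by more than a threshold.

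Suppose now that $X$ is observed only when an indicator $\delta$ equals one, and that it is missing at random:

$$\mathbb P(\delta=1\mid X,Y)=\pi(Y). \tag{1.2}$$

Following Horvitz and Thompson [9], one weights each complete case by $1/\pi(Y)$. Wang *et al.* [10] used such weights in local linear regression. For smooth $g$, Cai *et al.* [11, Thm. 3 of the arXiv version] proved that replacing $\pi$ by a parametric estimate $\widehat\pi$ changes the centred fit by $O_{\mathbb P}(n^{-1/2})$, uniformly on interior intervals. They allow heteroscedastic errors, and assume more than six error moments and $n^{-1/3}\log n\ll h\ll(n\log n)^{-1/5}$. Li *et al.* [12] studied jumps with missing responses.

Rabhi, Allal and Kadiri [13] combined these weights with the rule of [8]. Write $\widehat g(x)$ and $\widehat g(x,\widehat\pi)$ for their estimators with true and estimated probabilities. Their oracle efficiency theorem [13, Thm. 2.5] asserts that

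$$\sup_{x\in[0,1]}|\widehat g(x,\widehat\pi)-\widehat g(x)|=O_{\mathbb P}(n^{-1/2}). \tag{1.3}$$

The absolute value is absent from their statement but is used in its proof.

We do not prove (1.3), because it is false, with or without the absolute value (Theorem 3.1). Close to a jump, the two estimators can choose opposite sides. Under the assumptions of [13] we prove the following instead.

- The bound holds over all of $[0,1]$ when both estimators use the same choice of fit (Theorem 2.2). This includes the case that the argument in [13] actually treats.
- When each estimator makes its own choice, the bound holds at every deterministic sequence of points, for any deterministic threshold. It holds uniformly outside the bandwidth neighbourhoods of the jumps if the threshold is of larger order than $h^4+(nh^2)^{-1/2}$ (Theorem 2.3).

The argument in [13] expands the fits around $g$, separates three regions, and imports two lemmas from [11]. Our proof of Theorem 2.2 needs none of these steps. Each fit is a rational function of one positive semidefinite $3\times3$ matrix, and a small relative change in the weights makes an equally small relative change in that matrix. The only property of $g$ used is boundedness.

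The ingredients are classical. A comparison of this kind is already applied to the design sums in [13, (B.13)]; the simplification comes from applying it to the uncentred responses too. The uniform law of large numbers is obtained by Nadaraya's integration by parts [14]. The instability of estimators that select among fits is a familiar theme (Breiman [15], Leeb and Pötscher [16]), as is the delicacy of choosing a side very near a jump [7, 8].

Section 2 defines the estimators and states the positive results. Section 3 gives the counterexample, and Section 4 concludes. All proofs are in Appendix A.

## 2. Methodology and main results

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be independent copies of $(X,Y,\delta)$. Let $K$ be a kernel vanishing outside $[-\tau,\tau]$, and let $h$ be a bandwidth with $2\tau h\le1$.

### 2.1. The jump-preserving method

Put $K_c=K$, $K_l(t)=K(t)\mathbf 1\{t<0\}$, $K_r(t)=K(t)\mathbf 1\{t\ge0\}$ and $t_i=(X_i-x)/h$. Given weights $w_i\ge0$ and $d\in\{c,l,r\}$, define the weighted residual mean square

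$$W_d(x)=\min_{a,b}\frac{\sum_i w_iK_d(t_i)(Y_i-a-bt_i)^2}{\sum_i w_iK_d(t_i)},$$

and let $\widehat a_d(x)$ be the minimising value of $a$. If the fit is not unique, set both quantities to zero.

For a threshold $\lambda$, let $\operatorname{diff}(x)=W_c(x)-\min\{W_l(x),W_r(x)\}$. The estimator of [8] is

$$\widehat g(x)=\begin{cases}\widehat a_c(x),&\operatorname{diff}(x)\le\lambda,\\ \widehat a_l(x),&\operatorname{diff}(x)>\lambda,\ W_l(x)<W_r(x),\\ \widehat a_r(x),&\operatorname{diff}(x)>\lambda,\ W_l(x)>W_r(x),\\ \tfrac12\{\widehat a_l(x)+\widehat a_r(x)\},&\operatorname{diff}(x)>\lambda,\ W_l(x)=W_r(x).\end{cases} \tag{2.1}$$

As in [13], this rule is used on $[\tau h,1-\tau h]$, while $\widehat g=\widehat a_r$ on $[0,\tau h)$ and $\widehat g=\widehat a_l$ on $(1-\tau h,1]$.

A pair $(x,d)$ with $x\in[0,1]$ is called *admissible* unless $d=l$ and $x<\tau h$, or $d=r$ and $x>1-\tau h$. The estimator uses only admissible pairs.

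### 2.2. Estimation when $\pi(Y)$ is known

From now on $\widehat a_d(x)$, $W_d(x)$ and $\widehat g(x)$ are computed with $w_i=\delta_i/\pi(Y_i)$. We work in the model (1.1)–(1.2) under the following conditions.

- **(C1)** $\varepsilon$ has a density and $\mathbb E\varepsilon^4<\infty$.
- **(C2)** $f$ is bounded and bounded away from zero on $[0,1]$.
- **(C3)** $g$ has finitely many jump points $s_1,\dots,s_J\in(0,1)$, and a bounded second derivative away from them.
- **(C4)** $K$ is a symmetric, Lipschitz probability density vanishing outside $[-\tau,\tau]$.
- **(C5)** $h$ is deterministic, $h\to0$ and $nh^2\to\infty$.
- **(C6)** $\pi(Y)\ge c_0$ almost surely, for some $c_0>0$.

Write $D_2=\bigcup_j(s_j-\tau h,s_j+\tau h)$ and $D_1=[0,1]\setminus D_2$.

**Remark 2.1.** These conditions follow from (A1)–(A6) of [13], where we read the misprint $\mathbb E\varepsilon^4>\infty$ as $\mathbb E\varepsilon^4<\infty$. Their (A1) presupposes a density of $(X,\varepsilon)$ given $\delta=1$, so $\varepsilon$ has a density by (C6). It also bounds $f$ from below, since it requires a positive lower bound for

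$$\int e^2f_{X,\varepsilon\mid\delta=1}(x,e)\,de\le\frac{\sigma^2f(x)}{\mathbb P(\delta=1)}.$$

Their bandwidth condition $nh^3\to\infty$ is stronger than ours.

### 2.3. Estimation when $\pi(Y)$ is unknown

Let $\pi=\pi(\cdot,\alpha)$ belong to a parametric family, and put $\widehat\pi=\pi(\cdot,\widehat\alpha)$. The next condition is contained in the hypotheses of [13, Thm. 2.5].

- **(C7)** $\widehat\alpha-\alpha=O_{\mathbb P}(n^{-1/2})$, and the gradient of $\pi(y,\cdot)$ is bounded near $\alpha$, uniformly in $y$.

The weights $\widehat w_i=\delta_i/\widehat\pi(Y_i)$ define $\widehat a_d(x,\widehat\pi)$, $W_d(x,\widehat\pi)$ and $\widehat g(x,\widehat\pi)$. (The third line of [13, (2.6)] omits $\widehat\pi$ from its comparison, an evident misprint.) Let $E_n$ be the set of $x\in[\tau h,1-\tau h]$ at which the two weightings select different lines of (2.1).

**Theorem 2.2.** *Under (C1)–(C7),*

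$$\sup_{(x,d)\ \mathrm{admissible}}\Big\{|\widehat a_d(x,\widehat\pi)-\widehat a_d(x)|+|W_d(x,\widehat\pi)-W_d(x)|\Big\}=O_{\mathbb P}(n^{-1/2}). \tag{2.2}$$

*In particular, the following hold.*

*(i) For any probability vectors $(\theta_c(x),\theta_l(x),\theta_r(x))$, possibly data-dependent, that give weight only to admissible pairs,*

$$\sup_{x\in[0,1]}\Big|\sum_d\theta_d(x)\,\widehat a_d(x,\widehat\pi)-\sum_d\theta_d(x)\,\widehat a_d(x)\Big|=O_{\mathbb P}(n^{-1/2}).$$

*(ii) For any threshold, possibly data-dependent,*

$$\sup_{x\in[0,1]\setminus E_n}|\widehat g(x,\widehat\pi)-\widehat g(x)|=O_{\mathbb P}(n^{-1/2}).$$

The proof in [13, Sect. B.4] takes both estimators to be the centred fit on $D_1$, the left fit just before a jump, and the right fit just after it. For that choice, part (i) gives (1.3) on the whole interval. One may also take $\theta$ to be the choice made by $\widehat g(\cdot,\widehat\pi)$. Thus the feasible estimator, unmodified, is uniformly within $O_{\mathbb P}(n^{-1/2})$ of the known-$\pi$ version of the fit it selects.

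The next theorem shows that $E_n$ is small. Put $\rho_n=h^4+(nh^2)^{-1/2}$.

**Theorem 2.3.** *Assume (C1)–(C7), and let both estimators use the threshold $\lambda=\lambda_n$.*

*(i) If $\lambda_n$ is deterministic, then $\sup_x\mathbb P(x\in E_n)\to0$. Hence, for every deterministic sequence $x_n\in[0,1]$,*

$$\widehat g(x_n,\widehat\pi)-\widehat g(x_n)=O_{\mathbb P}(n^{-1/2}).$$

*(ii) If $\lambda_n/\rho_n\to\infty$ in probability, then $\mathbb P(E_n\subset D_2)\to1$. Hence*

$$\sup_{x\in D_1}|\widehat g(x,\widehat\pi)-\widehat g(x)|=O_{\mathbb P}(n^{-1/2}).$$

*(iii) If both hypotheses hold, the Lebesgue measure of $E_n$ is $o_{\mathbb P}(h)$.*

Part (i) is (1.3) with the supremum moved outside the probability, and it includes the jump points. It shows that any limit law of $\widehat g(x_n)$ at scale $(nh)^{-1/2}$ is shared by $\widehat g(x_n,\widehat\pi)$. The hypotheses of all three parts hold for every fixed $\lambda>0$.

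## 3. A counterexample

Let $X$ be uniform on $[0,1]$ and $\varepsilon$ uniform on $[-1,1]$, and take

$$g(x)=\mathbf 1\{x\ge\tfrac12\},\qquad K(t)=\tfrac34(1-t^2)_+,\qquad \pi(y,\alpha)=\frac1{1+e^{-\alpha_0-\alpha_1y}},\qquad \alpha=(0,1). \tag{3.1}$$

Let $\widehat\alpha$ be the logistic maximum likelihood estimator based on the pairs $(Y_i,\delta_i)$. Here $f=1$, $Y\in[-1,2]$ and $\pi(Y)\ge1/(1+e)$, and the required derivatives of $\pi$ are bounded. So (A1)–(A7) of [13] hold whenever $h\to0$ and $nh^3\to\infty$.

**Theorem 3.1.** *In the model (3.1), let $h$ satisfy (C5). Suppose that the thresholds of the two estimators, which may be data-dependent, are at most a constant $\lambda_0<19/256$. Then, for every $\epsilon>0$,*

$$\mathbb P\Big(\sup_{x\in[0,1]}|\widehat g(x,\widehat\pi)-\widehat g(x)|>1-\epsilon\Big)\to1,$$

$$\liminf_{n\to\infty}\mathbb P\Big(\sup_{x\in[0,1]}\{\widehat g(x,\widehat\pi)-\widehat g(x)\}>1-\epsilon\Big)\ge\tfrac12.$$

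The number $19/256$ is the limit of $\operatorname{diff}(1/2)$, so the restriction on the threshold ensures that the jump is detected. It covers the regime $\lambda\to0$ used in the proofs of [13].

As $x$ passes the jump, $W_l-W_r$ changes sign, moving in steps of size $O(1/(nh))$. Estimating $\pi$ shifts this function by an amount of order $n^{-1/2}$, which is much larger than a step. The two estimators therefore switch sides at different places.

This also locates the gap in [13, Sects. B.3–B.4]. The correct side is identified there at $x=s_j+uh$ for fixed $u\ne0$, and the conclusion is then used uniformly in $u$. It is not uniform as $u\to0$.

## 4. Conclusion

Under (C1)–(C7), estimating the selection probabilities changes each local fit uniformly by $O_{\mathbb P}(n^{-1/2})$, whether or not its window contains a jump. The only obstruction to (1.3) is the discontinuous choice among the fits. Theorem 2.3 shows, under its conditions on the threshold, that the obstruction is confined to a small set. Theorem 3.1 shows that this set cannot be ignored in a supremum. We have not treated data-driven bandwidths, kernels of unbounded support or nonparametric estimates of $\pi$.

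## References

[1] J. Fan and I. Gijbels, *Local Polynomial Modelling and Its Applications*. Chapman & Hall, London (1996).

[2] P. Qiu, *Image Processing and Jump Regression Analysis*. Wiley, New York (2005).

[3] H.G. Müller, Change-points in nonparametric regression analysis. *Ann. Statist.* **20** (1992) 737–761.

[4] J.S. Wu and C.K. Chu, Kernel-type estimators of jump points and values of a regression function. *Ann. Statist.* **21** (1993) 1545–1566.

[5] J.A. McDonald and A.B. Owen, Smoothing with split linear fits. *Technometrics* **28** (1986) 195–208.

[6] P. Hall and D.M. Titterington, Edge-preserving and peak-preserving smoothing. *Technometrics* **34** (1992) 429–440.

[7] P. Qiu, A jump-preserving curve fitting procedure based on local piecewise-linear kernel estimation. *J. Nonparametr. Statist.* **15** (2003) 437–453.

[8] I. Gijbels, A. Lambert and P. Qiu, Jump-preserving regression and smoothing using local linear fitting: a compromise. *Ann. Inst. Statist. Math.* **59** (2007) 235–272.

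[9] D.G. Horvitz and D.J. Thompson, A generalization of sampling without replacement from a finite universe. *J. Am. Statist. Assoc.* **47** (1952) 663–685.

[10] C.Y. Wang, S. Wang, R.G. Gutierrez and R.J. Carroll, Local linear regression for generalized linear models with missing data. *Ann. Statist.* **26** (1998) 1028–1050.

[11] L. Cai, L. Gu, Q. Wang and S. Wang, Simultaneous confidence bands for nonparametric regression with missing covariate data. *Ann. Inst. Statist. Math.* **73** (2021) 1249–1279. Preprint version: arXiv:2003.00117.

[12] Q. Li, J. Li, Y. Chen and R. Zhang, Curve fitting and jump detection on nonparametric regression with missing data. *J. Appl. Statist.* **50** (2023) 963–983.

[13] A. Rabhi, A. Allal and N. Kadiri, Jump-preserving estimation and structural break detection in nonparametric regression models with missing covariates. *ESAIM: PS* **30** (2026) 242–284.

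[14] E.A. Nadaraya, On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** (1965) 186–190.

[15] L. Breiman, Heuristics of instability and stabilization in model selection. *Ann. Statist.* **24** (1996) 2350–2383.

[16] H. Leeb and B.M. Pötscher, Model selection and inference: facts and fiction. *Econometric Theory* **21** (2005) 21–59.

[17] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*. Springer, New York (1996).

[18] A.W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, Cambridge (1998).

## Appendix A. Proofs of technical results

Throughout, $C$ denotes a constant independent of $n$ and $x$, $\|\cdot\|$ is the operator norm, and $\preceq$ is the positive semidefinite order. We set $f=0$ outside $[0,1]$. We begin with a lemma.

**Lemma A.1.** *Assume (C4) and (C6). Let $Z_i=\varphi(X_i,Y_i)$ with $\mathbb EZ_1^2<\infty$, let $j\in\{0,1,2\}$ and $d\in\{c,l,r\}$, and put $Q(x)=(nh)^{-1}\sum_iw_iZ_it_i^jK_d(t_i)$. Then*

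$$\sup_x|Q(x)-\mathbb EQ(x)|=O_{\mathbb P}\big((nh^2)^{-1/2}\big).$$

*Proof.* Let

$$R_n=\sup_I\Big|\frac1n\sum_iw_iZ_i\mathbf 1\{X_i\in I\}-\mathbb E\big[w_1Z_1\mathbf 1\{X_1\in I\}\big]\Big|,$$

where $I$ ranges over intervals. With independent random signs $e_i$, the symmetrisation inequality [17, Lem. 2.3.1] gives

$$\mathbb ER_n\le\frac2n\,\mathbb E\sup_I\Big|\sum_ie_iw_iZ_i\mathbf 1\{X_i\in I\}\Big|.$$

Condition on the sample and sort it by $X_i$. Each sum on the right is then a difference of two values of one martingale. Doob's $L^2$ inequality yields $\mathbb ER_n\le8n^{-1/2}(\mathbb Ew_1^2Z_1^2)^{1/2}\le Cn^{-1/2}$.

The function $k(t)=t^jK(t)$ is Lipschitz and vanishes for $|t|\ge\tau$. Therefore

$$k(t)\mathbf 1\{t\ge0\}=-\int_0^\tau k'(u)\mathbf 1\{0\le t\le u\}\,du,\qquad k(t)\mathbf 1\{t<0\}=\int_{-\tau}^0k'(u)\mathbf 1\{u\le t<0\}\,du.$$

Substituting these into $Q$ gives $|Q(x)-\mathbb EQ(x)|\le h^{-1}R_n\int|k'|$ for all $x$. ∎

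### A.1. Proof of Theorem 2.2

Put $v_i=(1,t_i,Y_i)^\top$ and

$$A_d(x)=\frac1{nh}\sum_iw_iK_d(t_i)\,v_iv_i^\top .$$

Let $\widehat A_d(x)$ be the same matrix with weights $\widehat w_i$. For a symmetric matrix $A=\begin{pmatrix}S&T\\T^\top&U\end{pmatrix}$ whose $2\times2$ block $S$ is positive definite, define

$$\big(a(A),b(A)\big)^\top=S^{-1}T,\qquad W(A)=\frac{U-T^\top S^{-1}T}{A_{11}}.$$

By the normal equations, $\widehat a_d(x)=a(A_d(x))$ and $W_d(x)=W(A_d(x))$. The same holds for $\widehat\pi$, with $\widehat A_d(x)$ in place of $A_d(x)$.

*Step 1: the matrices are bounded and their design blocks are nondegenerate.* Since $\mathbb E(w_i\mid X_i,Y_i)=1$,

$$\bar A_d(x):=\mathbb EA_d(x)=\int K_d(t)f(x+th)\,\mathbb E[vv^\top]\,dt,\qquad v=(1,t,g(x+th)+\varepsilon)^\top. \tag{A.1}$$

As $f$ and $g$ are bounded, $\|\bar A_d(x)\|\le M$ for a constant $M$. For an admissible pair, $[0,1]$ contains a half-window on which $K_d=K$. The block $S$ of $\bar A_d(x)$ thus dominates one of the two fixed positive definite matrices

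$$\Big(\inf_{[0,1]}f\Big)\int_0^\tau K(t)\begin{pmatrix}1&\pm t\\\pm t&t^2\end{pmatrix}dt.$$

Hence $S\succeq mI$ for a constant $m\in(0,M]$. Lemma A.1, with $Z=1,Y,Y^2$, gives

$$\sup_{x,d}\|A_d(x)-\bar A_d(x)\|=O_{\mathbb P}\big((nh^2)^{-1/2}\big)=o_{\mathbb P}(1). \tag{A.2}$$

*Step 2: reweighting.* By (C6) and (C7),

$$\eta_n:=\max_i|\pi(Y_i)/\widehat\pi(Y_i)-1|=O_{\mathbb P}(n^{-1/2}).$$

We have $|\widehat w_i-w_i|\le\eta_nw_i$, and each matrix $K_d(t_i)v_iv_i^\top$ is positive semidefinite. Therefore

$$-\eta_nA_d(x)\preceq\widehat A_d(x)-A_d(x)\preceq\eta_nA_d(x),$$

and consequently

$$\sup_{x,d}\|\widehat A_d(x)-A_d(x)\|\le\eta_n\sup_{x,d}\|A_d(x)\|=O_{\mathbb P}(n^{-1/2}). \tag{A.3}$$

*Step 3: conclusion.* By (A.2) and (A.3), with probability tending to one, $A_d(x)$ and $\widehat A_d(x)$ lie for all admissible pairs in the compact convex set

$$\mathcal K=\{A=A^\top:\ \|A\|\le2M,\ S\succeq(m/2)I\}.$$

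The rational functions $a$ and $W$ have no pole on $\mathcal K$, so they are Lipschitz there. Thus (A.3) gives (2.2). Parts (i) and (ii) follow by taking convex combinations. ∎

### A.2. Proof of Theorem 2.3

Put $\gamma(A)=(-a(A),-b(A),1)^\top$. Then $W(A)=\gamma^\top A\gamma/A_{11}$, and the first two entries of $A\gamma$ vanish. The derivative of $W$ at $A$ in the direction $B$ is therefore

$$W'(A)[B]=\frac{\gamma(A)^\top B\,\gamma(A)-W(A)B_{11}}{A_{11}}. \tag{A.4}$$

In particular $W'(A)[A]=0$.

**(i)** It suffices to show that $\mathbb P(x_n\in E_n)\to0$ for an arbitrary deterministic sequence $x_n\in[\tau h,1-\tau h]$. We suppress $x_n$ from the notation.

By independence and (C1), $\mathbb E\|A_d-\bar A_d\|^2\le C/(nh)$. The second derivatives of $W$ are bounded on $\mathcal K$, so (A.4) gives

$$W_d=W(\bar A_d)+\frac1{nh}\sum_i\xi_{d,i}+O_{\mathbb P}\Big(\frac1{nh}\Big),\qquad \xi_{d,i}=\frac{w_iK_d(t_i)\big\{(\gamma(\bar A_d)^\top v_i)^2-W(\bar A_d)\big\}}{(\bar A_d)_{11}}.$$

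Fix $d\ne d'$ and put $\zeta_i=\xi_{d,i}-\xi_{d',i}$. These variables are independent, identically distributed and centred. They satisfy

$$|\zeta_i|\le C(1+\varepsilon_i^2)\mathbf 1\{|t_i|\le\tau\}. \tag{A.5}$$

On at least one half-window, one of $K_d,K_{d'}$ equals $K$ and the other vanishes. On that half-window, the expression in braces has the form $\varepsilon_i^2+p\varepsilon_i+q$, where $p$ and $q$ are functions of $X_i$. Because $\varepsilon$ has a density,

$$\kappa:=\min_{p,q\in\mathbb R}\mathbb E(\varepsilon^2+p\varepsilon+q)^2>0.$$

Since also $\mathbb E(w_i^2\mid X_i,Y_i)\ge1$, we obtain

$$\mathbb E\zeta_1^2\ge h\,\kappa M^{-2}\Big(\inf_{[0,1]}f\Big)\int_0^\tau K^2 .$$

By (A.5), the independence of $X$ and $\varepsilon$, and $\mathbb E\varepsilon^4<\infty$, we have $\mathbb E\big[\zeta_1^2\mathbf 1\{|\zeta_1|>\epsilon\sqrt{nh}\}\big]=o(h)$ for every $\epsilon>0$. Lindeberg's theorem therefore provides deterministic $\mu_n$ and $\sigma_n\ge C^{-1}(nh)^{-1/2}$ such that

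$$(W_d-W_{d'}-\mu_n)/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$

Let $\beta_n=n^{-1/2}h^{-1/4}$. The distribution functions converge uniformly and $\beta_n/\sigma_n\to0$, so

$$\sup_{z\in\mathbb R}\mathbb P(|W_d-W_{d'}-z|\le\beta_n)\to0. \tag{A.6}$$

The line selected in (2.1) is determined by the signs of

$$W_c-W_l-\lambda_n,\qquad W_c-W_r-\lambda_n,\qquad W_l-W_r.$$

With probability tending to one, all three exceed $\beta_n$ in absolute value by (A.6), and reweighting changes each by less than $\beta_n$ by (2.2). Hence $\mathbb P(x_n\in E_n)\to0$. The bound at $x_n$ now follows from Theorem 2.2(ii).

**(ii)** For $x\in D_1\cap[\tau h,1-\tau h]$, the open window around $x$ contains no jump. By (A.1),

$$W(\bar A_d(x))=\sigma^2+\min_{a,b}\frac{\int K_d(t)f(x+th)\{g(x+th)-a-bt\}^2dt}{\int K_d(t)f(x+th)\,dt}. \tag{A.7}$$

Taking $a=g(x)$ and $b=hg'(x)$ bounds the minimum by $Ch^4$. By (A.2), (A.3) and the Lipschitz property of $W$, the statistic $\operatorname{diff}(x)$ is $O_{\mathbb P}(\rho_n)$ uniformly over these $x$, for both weightings. With probability tending to one, both estimators therefore select the centred fit at all such points. Now apply Theorem 2.2(ii).

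**(iii)** By Fubini's theorem and (i), the expected measure of $E_n\cap D_2$ is at most $2J\tau h\sup_x\mathbb P(x\in E_n)=o(h)$. Combine this with (ii). ∎

### A.3. Proof of Theorem 3.1

Put $\Delta=\widehat\alpha-\alpha$. The logistic model is correctly specified, and its regressor $Y$ is bounded and nonconstant. Hence $\sqrt n\,\Delta$ converges in law to a centred normal vector with nonsingular covariance

$$\big(\mathbb E[\pi(Y)\{1-\pi(Y)\}(1,Y)^\top(1,Y)]\big)^{-1};$$

see [18, Ex. 5.40]. In particular (C1)–(C7) hold. Write

$$H(x)=W_l(x)-W_r(x),\qquad \widehat H(x)=W_l(x,\widehat\pi)-W_r(x,\widehat\pi).$$

*Step 1: behaviour near the jump.* For $|u|\le1$ and $h\le1/4$, formula (A.1) reads

$$\bar A_d(\tfrac12+uh)=B_d(u):=\int K_d(t)\,\mathbb E[vv^\top]\,dt,\qquad v=(1,t,\mathbf 1\{t\ge-u\}+\varepsilon)^\top.$$

This matrix is continuous in $u$ and does not depend on $n$. As in (A.7), $W(B_d(u))-\sigma^2$ is the mean square error of the best affine approximation to $\mathbf 1\{t\ge-u\}$ under the normalised weight $K_d$.

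For $-1<u<0$, this error is zero for $d=l$ and positive for $d=r$. For $0<u<1$ the reverse holds. By (A.2), for each fixed $u\in(0,1)$,

$$\mathbb P\big(H(\tfrac12-uh)<0<H(\tfrac12+uh)\big)\to1. \tag{A.8}$$

A diagonal argument gives a deterministic sequence $u_n\downarrow0$ for which (A.8) still holds. Put $I_n=[\frac12-u_nh,\frac12+u_nh]$.

Uniformly on $I_n$, both $A_d$ and $\widehat A_d$ converge in probability to $B_d(0)$. At $u=0$ the one-sided approximation errors vanish, and the centred one is

$$\frac14-\frac{\big(\int_0^1tK(t)\,dt\big)^2}{\int t^2K(t)\,dt}=\frac14-\frac{(3/16)^2}{1/5}=\frac{19}{256}.$$

Thus, for both weightings and uniformly on $I_n$,

$$\widehat a_l\to0,\qquad\widehat a_r\to1,\qquad\operatorname{diff}\to19/256>\lambda_0 \tag{A.9}$$

in probability. So, with probability tending to one, the sign of $H$ determines the side chosen by $\widehat g$ throughout $I_n$, and the sign of $\widehat H$ does the same for $\widehat g(\cdot,\widehat\pi)$.

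*Step 2: $H$ comes close to zero from both sides.* The functions $A_l(x)$ and $A_r(x)$ are left-continuous and jump only at the $X_i$, which are almost surely distinct. At such a point one summand, of norm at most $C/(nh)$, enters or leaves.

Since $W$ is Lipschitz on $\mathcal K$, with probability tending to one $H$ has finitely many jumps on $I_n$, each smaller than $b_n=C/(nh)$. Such a function cannot pass from a negative to a positive value while avoiding $(-b_n,0)$, or while avoiding $(0,b_n)$. By (A.8), with probability tending to one there exist $x_-,x_+\in I_n$ such that

$$-b_n<H(x_-)<0<H(x_+)<b_n. \tag{A.10}$$

By (C5), $b_n=o(n^{-1/2})$.

*Step 3: the shift caused by estimating $\pi$.* Let

$$\psi(y)=\nabla_\alpha\log\pi(y,\alpha)=\{1-\pi(y)\}(1,y)^\top,$$

with components $\psi_0,\psi_1$. Because $Y$ is bounded, $\widehat w_i=w_i\{1-\Delta^\top\psi(Y_i)+O_{\mathbb P}(1/n)\}$ uniformly in $i$. Hence, uniformly in $x$,

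$$\widehat A_d-A_d=-\Delta_0A_d^{(0)}-\Delta_1A_d^{(1)}+O_{\mathbb P}(1/n),$$

where $A_d^{(k)}$ is $A_d$ with the factor $\psi_k(Y_i)$ inserted in the $i$th summand.

Put $y_l=0$ and $y_r=1$. Lemma A.1 and continuity in $u$ show that, for $d\in\{l,r\}$ and uniformly on $I_n$, the matrix $A_d^{(k)}$ converges in probability to

$$\int K_d(t)\,\mathbb E[\psi_k(y_d+\varepsilon)\,vv^\top]\,dt,\qquad v=(1,t,y_d+\varepsilon)^\top.$$

At the matrix $B_d(0)$ we have $\gamma^\top v=\varepsilon$ and $W=\sigma^2$, and the $(1,1)$ entry is $1/2$. So (A.4) gives, uniformly on $I_n$,

$$W_d(x,\widehat\pi)-W_d(x)=-\Delta^\top\Gamma_d+o_{\mathbb P}(n^{-1/2}),\qquad\Gamma_d=\operatorname{Cov}\big(\psi(y_d+\varepsilon),\varepsilon^2\big).$$

The first coordinate of $\Gamma_d$ is $-\operatorname{Cov}(\pi(y_d+\varepsilon),\varepsilon^2)$. It vanishes for $d=l$, since $\pi-\frac12$ is odd and $\varepsilon$ is symmetric. For $d=r$ it equals $-\operatorname{Cov}(\phi(|\varepsilon|),\varepsilon^2)$, where $\phi(z)=\frac12\{\pi(1+z)+\pi(1-z)\}$. The function $\phi$ is strictly decreasing on $[0,1]$, because $\pi$ is strictly concave on $[0,2]$. This coordinate is therefore positive, and $\Gamma_r\ne\Gamma_l$.

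Consequently, $N_n=\sqrt n\,\Delta^\top(\Gamma_r-\Gamma_l)$ has a nondegenerate centred normal limit, and

$$\sup_{x\in I_n}\big|\sqrt n\{\widehat H(x)-H(x)\}-N_n\big|=o_{\mathbb P}(1). \tag{A.11}$$

*Step 4: the choices differ.* Fix $\epsilon,\nu>0$. By (A.9)–(A.11), the following hold outside an event of probability tending to zero.

- If $N_n>\nu$, then $H(x_-)<0<\widehat H(x_-)$. Hence
$$\widehat g(x_-,\widehat\pi)-\widehat g(x_-)=\widehat a_r(x_-,\widehat\pi)-\widehat a_l(x_-)>1-\epsilon.$$
- If $N_n<-\nu$, then $\widehat H(x_+)<0<H(x_+)$. Hence
$$\widehat g(x_+,\widehat\pi)-\widehat g(x_+)=\widehat a_l(x_+,\widehat\pi)-\widehat a_r(x_+)<-1+\epsilon.$$

Let $n\to\infty$ and then $\nu\downarrow0$. The probability of each of the two cases tends to $1/2$, which proves both assertions. ∎
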